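# Peer counting in anonymous overlay networks: messages, memory and comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of estimating the number $N$ of peers in an overlay when peers have no usable identifiers, so that a protocol can only test whether two peers it is currently tracking coincide. The Random Tour and Sample&Collide methods of Massoulié, Le Merrer, Kermarrec and Ganesh both work in this setting.

We show that on bounded-degree expanders, the optimal worst-case cost of constant accuracy is $\Theta(N/K)$ messages when at most $K$ peers are tracked at a time, for $2\le K\le\sqrt N$. The linear cost of Random Tour, which tracks two peers, is therefore unavoidable.

For relative mean square error $1/\ell\le1/16$, the optimal cost is $\Theta(N\ell/K)$, provided that $\ell^3+\ell\log N\le K\le\sqrt{N\ell}$. The lower bounds allow adaptivity, retracing of earlier routes, and unlimited computation.

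We also obtain a sharp constant on a random 4-regular overlay. For fixed $\ell$, an asymptotically unbiased protocol using on average $o(N/\log N)$ messages and $\ell N$ comparisons cannot guarantee an asymptotic relative variance below $1/\ell$. Sample&Collide with uniform samples attains this value.

## 1 Introduction

A peer that wants to know the size of its overlay must send messages through it and recognise places that have been seen before. Massoulié, Le Merrer, Kermarrec and Ganesh [16] proposed two ways of doing so.

Their *Random Tour* method waits for a random walk to return to its initiator. It recognises only one peer, and sends of order $N$ messages. Their *Sample&Collide* method draws random peers until it has seen $\ell$ repetitions. It reaches relative variance $1/\ell$ with of order $\sqrt{N\ell}$ samples, all of which it must be able to recognise.

We ask whether one protocol can have the advantages of both. The optimality result of [16] concerns only estimators computed from the collision times of independent samples. A general protocol can choose its routes, repeat them, and follow them backwards.

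This freedom is what makes lower bounds difficult. The usual argument shows that fewer than about $\sqrt N$ messages do not close any cycle. After $T\gg\sqrt N$ messages, however, a typical route has crossed itself about $T^2/N$ times. The protocol might try to carry these unobserved coincidences back to a peer that it recognises. For example, the route $gcg^{-1}$ returns to the initiator whenever $c$ closes up at the far end of $g$, and such constructions can be nested.

We prove that on a random overlay they gain at most a constant factor. With $T$ messages and $M$ comparisons, the chance of detecting any cycle is $O((T+M)/N)$ (Theorem 1).

We then allow the protocol to detect many cycles and adapt to them. Suppose that $T\log T$ and $T(M/N)^2$ are small compared with $N$. Then everything the protocol sees can be approximately simulated from $M$ independent bits of mean $1/N$ (Theorem 2). The trade-offs stated in the abstract follow from these two theorems.

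Section 2 reviews earlier work. Section 3 treats constant accuracy and Section 4 higher accuracy. Section 5 concludes, and three proofs are deferred to the Appendix.

## 2 Related Work

We discuss size estimation first, and then the probabilistic question behind our bounds.

### 2.1 Size estimation and limited memory

Sample&Collide refines the birthday estimator of Bawa et al. [4]. Kanade, Mallmann-Trenn and Verdugo [15] and Ben-Hamou, Oliveira and Peres [6] prove lower bounds in models where every visited node can be recognised. On bounded-degree expanders these bounds are of order $\sqrt N$. Avrachenkov, Ribeiro and Sreedharan [2] shorten random tours by returning to a set of nodes. Our upper bound is their construction.

Our model is the jumping automaton of Cook and Rackoff [8], with randomness and unlimited internal memory. Related automata have been used to prove time–space trade-offs for connectivity [5]. Memory–sample trade-offs are also known for collision problems on streams [9, 10], where an earlier sample cannot be revisited.

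The best benchmark we know for our problem comes from the generic group argument [18]. In a random Cayley graph of $\mathbb Z_p$, two formally different positions coincide with probability $1/p$. Such graphs expand when their degree is logarithmic [1]. Reducing the degree to a constant gives a bound of order $N/(K\log N)$ at constant accuracy. We remove the logarithm and obtain the dependence on accuracy in the range stated above.

### 2.2 Walks in random permutations

Exposing random permutations along a fixed word goes back to Broder and Shamir [7]. Gamburd et al. [14] asserted that a nontrivial word of length $t$ fixes a given point with probability at most $t/(N-t)$. Eberhard [12] found a gap in their proof, caused by returns along edges already exposed. His replacement bound is $t^2/(N-t)$, which gives nothing beyond $t=\sqrt N$. Proposition 2 below gives $O(t/N)$, and applies to branching routes and arbitrary comparisons.

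We also use Stallings folding [19], the Lyndon-root argument of Bannai et al. [3], and Patarin's method of comparing transcript probabilities [17].

## 3 Limits of the Random Tour method

An overlay is an undirected graph with an initiator. Each peer labels its links by distinct *ports*. A protocol is a randomised controller with unlimited memory, which starts with a *handle* on the initiator. It may:

1. move a handle through a chosen port, learning the entry port and the ports available at the new peer (one *message*);
2. ask whether two handles are on the same peer (one *comparison*);
3. duplicate or discard a handle, at no cost.

A protocol *has $K$ handles* if it never holds more than $K$ at once. We may assume that it makes at most $K-1$ comparisons per message, since comparing each moved handle with all the others determines every answer.

Such a controller can simulate a distributed protocol on anonymous, initially idle peers. It needs one handle for each message in transit and for each peer holding state. Random Tour has two handles. Sample&Collide keeps one for each sample. The model does not allow identifiers to be hashed or sorted.

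Throughout, $\lambda_2$ is the spectral gap of the Laplacian, as in [16]. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 3.1 Basic algorithm

With $K\ge2$ handles one can proceed as follows. Here $d_i$ is the degree of peer $i$, and $d(U)=\sum_{i\in U}d_i$.

1. Place handles on a set $U$ of $K-1$ distinct peers by breadth-first search. If the search exhausts the overlay, return its size.
2. Start a random walk at $i\in U$, chosen with probability $d_i/d(U)$, and stop at its next visit to $U$. Add $d(U)/d_j$ to a counter at every departure from a peer $j$.
3. Average the counters of independent tours.

**Proposition 1** *On overlays with degrees at most $\Delta$ and $\lambda_2\ge\lambda>0$, this estimate is unbiased. For $\ell\ge1$ it achieves variance at most $N^2/\ell$ with $O_{\Delta,\lambda}(K+N\ell/K)$ expected messages.*

The proof is in the Appendix.

### 3.2 Patterns in a random overlay

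Let $a,b$ be independent uniform permutations of $\{1,\dots,N\}$, acting on the right. The overlay $G_N$ has an edge labelled $a$ from each $v$ to $va$, and an edge labelled $b$ from $v$ to $vb$. Edges can be crossed in both directions, so the ports are $a^{\pm1},b^{\pm1}$. The initiator $o$ is uniform and independent of $a,b$. On this overlay only comparisons reveal information.

A *pattern* is a finite directed graph with labels $a,b$, in which each vertex has at most one incoming and one outgoing edge of each label. The *rank* of a connected pattern is $|E|-|V|+1$.

A *copy* of a pattern is a label-preserving homomorphism into $G_N$, not necessarily injective. A copy of a connected pattern is determined by the image of one vertex, and a tree has exactly $N$ copies.

A *pair* always consists of two distinct vertices. A copy *separates* a pair if their images differ, and otherwise the pair *collides*. For a connected pattern $\Gamma$ and a set $\mathcal P$ of pairs, let $p(\Gamma,\mathcal P)$ be the probability that some copy sends a specified vertex to $o$ and separates all of $\mathcal P$. This is $N^{-1}$ times the expected number of separating copies.

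**Lemma 1** *Fix $j$ port sequences of length at most $T$, where $jT<N$. For each, fix a starting peer and a marked step. Consider the event that all $j$ walks are closed and that, for every $i$, the marked edge of walk $i$ is crossed at no other step of walks $i,\dots,j$. Its probability is at most $(N-jT)^{-j}$.*

Proof: Treat the walks in the order $j,\dots,1$. Expose each one forwards from its starting peer up to the marked step. Then expose it backwards from the same peer down to the marked step. This determines the edge that the marked step must use.

The event fails if the port for that step has already been exposed. Otherwise its destination is uniform among at least $N-jT$ peers, of which at most one is correct. □

**Lemma 2** *Let $\Gamma$ be connected, of rank $\rho$. Suppose that deleting a set $D$ of edges leaves trees $S_1,\dots,S_B$, and that $\mathcal P$ includes every pair containing an endpoint of an edge of $D$. Given $G_N$, choose independent uniform copies of the $S_i$. Then*
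$$p(\Gamma,\mathcal P)\ge N^{-\rho}\,\mathbf P(\text{these copies together separate }\mathcal P).$$

Proof: Let $\psi$ range over the vertex maps that separate $\mathcal P$. The two probabilities being compared are
$$N^{-1}\sum_\psi\mathbf P\big(\psi(\Gamma)\subseteq G_N\big)\quad\text{and}\quad N^{-B}\sum_\psi\mathbf P\big(\psi(\Gamma-D)\subseteq G_N\big).$$
Under $\psi$, an endpoint of an edge of $D$ shares its image with no other vertex. The ports needed by that edge are thus used by no other edge of $\Gamma$.

Adding the edges of $D$ one at a time therefore multiplies the probability by at least $1/N$ each time. Finally, $|D|=\rho+B-1$. □

**Lemma 3** *Let $S$ be a tree pattern.*

*(i) If its vertices have positive weights, none exceeding half the total, then some edge has at least $1/8$ of the weight on each side.*

*(ii) Suppose that a copy gives the same image to distinct edges $e,e'$ of the path from $x$ to $y$. Then some endpoint of $e$ collides with another vertex of this path, at distance less than $\operatorname{dist}(x,y)$.*

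Proof: For (i), take a vertex whose removal leaves components of at most half the total weight. There are at most four of them. Cut off the heaviest.

For (ii), the tails of $e,e'$ form a colliding pair, and so do their heads. These pairs are different because $S$ is a tree. One of them therefore differs from $\{x,y\}$. □

### 3.3 Analysis of collisions

Let $F$ be the free group on $a,b$. We regard tree patterns as subtrees of its Cayley tree. The map $x\mapsto ox$ is then a uniform copy, and $\{x,y\}$ collides exactly when $xy^{-1}$ fixes $o$.

Call $c\in F$ a *root* of $\mathcal P$ if $xy^{-1}\in\langle c\rangle$ for some $\{x,y\}\in\mathcal P$.

**Lemma 4** *A set of $m$ pairs in a tree with $t$ edges has at most $6m+4t$ roots.*

The proof is in the Appendix.

**Proposition 2** *Let $\mathcal P$ be a set of $m$ pairs in a tree pattern $S$ with $t$ edges. In a uniform copy of $S$, some pair of $\mathcal P$ collides with probability $O((m+t)/N)$.*

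The idea is that, apart from an event of second order, a collision is explained by a single root.

Proof: For $c\ne1$, the quotient of the Cayley tree by left multiplication by $\langle c\rangle$ has exactly one cycle, the image of the axis of $c$. When $oc=o$, the map $x\mapsto ox$ factors through this quotient.

For an edge $f$ of the cycle, let $A(c,f)$ be the event that $oc=o$ and no other edge of the cycle has the same image as $f$. Fix one cycle edge $f_c$ for each $c$, and call $c$ *tight* when $A(c,f_c)$ holds.

If $c$ is a root of a pair in $S$, then $S$ contains a full period of its axis, so the cycle has at most $t$ edges. For each $g\in F$, the peer $og$ is uniform and independent of $a,b$. Lemma 1 thus gives, for $t<N$,
$$\mathbf P(A(c,f))\le\frac1{N-t}.\tag{1}$$

Let $\mathrm{Bad}(S,\mathcal P)$ be the event that a pair of $\mathcal P$ collides although no root of $\mathcal P$ is tight. Put $\sigma=m+100(t+1)$ and $s=\sigma/N$. We prove by induction on $t$, for all $\mathcal P$, that
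$$\mathbf P(\mathrm{Bad}(S,\mathcal P))\le(200s)^2.\tag{2}$$
This suffices. If $s\ge1/200$ the proposition is trivial. Otherwise (1), (2) and Lemma 4 bound the collision probability by $12s+200s$.

For $t=0$ there are no pairs. Assume that $t\ge1$ and $s<1/200$.

*Step 1: splitting the tree.* Give each vertex weight $100$ plus half the number of pairs containing it. The total is $\sigma$, and no vertex has more than half of it. Choose an edge $e$ by Lemma 3(i), with sides $S_1,S_2$.

Let $\mathcal P'$ consist of $\mathcal P$ and all pairs containing an endpoint of $e$. Let $\mathcal P_i$ be the pairs of $\mathcal P'$ inside $S_i$. The parameter $\sigma_i$ of $(S_i,\mathcal P_i)$ is at most $1.01$ times the weight of $S_i$. Hence
$$\sigma_1^2+\sigma_2^2\le1.01^2\cdot\tfrac{50}{64}\,\sigma^2\le0.8\,\sigma^2.\tag{3}$$

Suppose that a pair of $\mathcal P$ collides and that neither $\mathrm{Bad}(S_i,\mathcal P_i)$ holds. Take a colliding pair $\{x,y\}\in\mathcal P'$ at minimum distance. If it lies inside some $S_i$, then a root of $\mathcal P'$ is tight.

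Otherwise its path crosses $e$. By Lemma 3(ii), no other edge of the path has the same image as $e$. Put $c=xy^{-1}$. In the quotient by $\langle c\rangle$, the path follows a stem, goes once around the cycle, and returns along the stem. Thus $e$ projects to a cycle edge $f$, and $A(c,f)$ holds.

In both cases one event from a fixed list of events $A(c,f)$ holds. By Lemma 4, the length of this list is at most
$$7(m+2t)+4t\le7\sigma.$$

*Step 2: closing one cycle.* Fix $(c,f)$ in the list, and let $\Gamma$ be the image of $S$ in the quotient by $\langle c\rangle$. It has rank one and at most $t$ edges, hence at most $t$ vertices.

Let $\mathcal Q$ consist of the images of those pairs of $\mathcal P$ that remain distinct in $\Gamma$, together with all pairs containing an endpoint of $f$ or $f_c$. Let $E$ be the event that $oc=o$ and the induced copy of $\Gamma$ separates $\mathcal Q$. Its probability is $p(\Gamma,\mathcal Q)$.

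The event $E$ implies $A(c,f)$. It also excludes $\mathrm{Bad}(S,\mathcal P)$. Indeed, on $E$ the element $c$ is tight, and any colliding pair $\{x,y\}\in\mathcal P$ has $xy^{-1}\in\langle c\rangle$, which makes $c$ a root of $\mathcal P$.

The tree $\Gamma-f$ has fewer than $t$ edges, and the parameter of $(\Gamma-f,\mathcal Q)$ is at most $2\sigma$. By induction, (1) and Lemma 4, its collision probability is at most $24s+(400s)^2\le824s$. Lemma 2 with $D=\{f\}$ gives $\mathbf P(E)\ge(1-824s)/N$. Subtracting this from (1), we get
$$\mathbf P\big(A(c,f)\cap\mathrm{Bad}(S,\mathcal P)\big)\le\frac1{N-t}-\frac{1-824s}{N}\le\frac{825s}{N}.$$

Sum over the list, and apply the induction hypothesis to $S_1,S_2$ using (3). This gives
$$\mathbf P(\mathrm{Bad}(S,\mathcal P))\le0.8(200s)^2+7\cdot825\,s^2\le(200s)^2.\qquad\square$$

**Theorem 1** *Consider a protocol limited to $T$ messages and $M$ comparisons. Its output laws on $G_N$ and on the infinite Cayley tree of $F$ are at variation distance $O((T+M)/N)$.*

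Proof: Fix the protocol's random choices and run it on the Cayley tree. It explores at most $T$ edges and compares at most $M$ pairs of distinct vertices. Unless one of these pairs collides, its execution on $G_N$ is the same. Apply Proposition 2. □

### 3.4 Complexity/Memory trade-off

Let $\mathcal G$ be the class of simple 4-regular overlays with $\lambda_2\ge1/2$. We use two published facts about $G_N$.

- For each $\eta>0$, its second adjacency eigenvalue is at most $2\sqrt3+\eta$ with probability tending to one [13].
- Its numbers of cycles of lengths one and two converge jointly to independent Poisson variables [11].

Since $4-2\sqrt3>1/2$, there is a constant $\kappa>0$ such that $\mathbf P(G_N\in\mathcal G)\ge\kappa$ for all large $N$.

**Corollary 1** *There are constants $c,C>0$ such that the following holds for all large $n$ and all $K\ge2$, $\ell\ge16$. Suppose that a protocol with $K$ handles has mean square error at most $N^2/\ell$ on every overlay in $\mathcal G$ with $n\le N\le Cn$. Then on one of them it sends at least $cn/K$ messages in expectation.*

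Proof: Put $\epsilon=2/\sqrt\ell$, $J=\lfloor4/\kappa\rfloor+1$ and $C=4^J$. Define
$$N_1=n,\qquad N_{j+1}=\lfloor(1+4\epsilon)N_j\rfloor+1.$$
Then $N_J\le Cn$, and the intervals $I_j=[(1-\epsilon)N_j,(1+\epsilon)N_j]$ are disjoint.

Suppose that the expected cost is at most $\tau/4$ on all the overlays in the statement. Abort the protocol if it attempts more than $T=\lfloor\tau\rfloor$ messages. By Markov's inequality, applied to the cost and to the squared error, its output on $G_{N_j}$ lies in $I_j$ with probability at least $\kappa/2$.

These $J$ output laws cannot all be within $\kappa/4$ of one law, since that law would have total mass at least $J\kappa/4>1$. But for $\tau=\gamma n/K$ we have $T+M\le\gamma n$, and Theorem 1 puts them within $O(\gamma)$ of one law. A small constant $\gamma$ gives a contradiction. □

For constant $\ell$, Proposition 1 matches this bound throughout $2\le K\le\sqrt N$.

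## 4 Limits of the Sample&Collide method

Theorem 1 stops being informative once the protocol is likely to find a cycle. A protocol that knows some cycles can force further coincidences, for instance by going around them again. We now describe a simulator that keeps track of what the protocol can deduce.

### 4.1 Simulation procedure

The simulator is given a sequence of bits, but not $N$. It maintains a connected pattern $\Gamma$, the positions of the handles in $\Gamma$, and a set $\mathcal D$ of pairs declared different. Initially $\Gamma$ is a single vertex and $\mathcal D$ is empty.

To move a handle, it follows the appropriate edge of $\Gamma$, first creating an edge to a new vertex if necessary. To compare handles at $x$ and $y$, it proceeds as follows.

1. If $x=y$, answer "equal".
2. Otherwise form $\Gamma'$ by identifying $x$ and $y$ and *folding*, that is, repeatedly merging equally labelled edges with a common tail or a common head. If this identifies a pair of $\mathcal D$, answer "different".
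3. Otherwise read a bit. If it is $1$, answer "equal" and replace $\Gamma$ by $\Gamma'$, carrying over the handles and $\mathcal D$. If it is $0$, answer "different" and add $\{x,y\}$ to $\mathcal D$.

A *transcript* consists of the protocol's random choices and the answers it receives.

**Theorem 2** *Let $1\le T\le N$, and consider a protocol limited to $T$ messages and $M$ comparisons. Its transcript on $G_N$ and its simulated transcript, with independent bits of mean $1/N$, are at variation distance*
$$O\left(\frac{T\log(2T)}N+\Big(1+\frac MN\Big)\sqrt{\frac TN}\right).$$

### 4.2 Probability of a transcript

A transcript may contain many more than $N$ negative answers, so a union bound cannot estimate its probability. We shall cut its pattern into small trees and place these independently. This requires a collision bound with the correct leading constant, and control of a higher moment.

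Split a tree $S$ with $t$ edges recursively, using Lemma 3(i) with unit weights. At each split, record all pairs in the current subtree that contain an endpoint of the splitting edge. Let $\mathcal W(S)$ be the set of recorded pairs. Each level contributes at most $2t$ pairs, so $|\mathcal W(S)|=O(t\log(t+1))$.

**Lemma 5** *Let $S$ have at most $T<N/3$ edges, and let $\mathcal Q\supseteq\mathcal W(S)$ be a set of $q$ pairs. Let $\alpha$ be the fraction of the $N$ copies of $S$ that fail to separate $\mathcal Q$. Then*
$$\mathbf E\alpha\le\frac q{N-T},\qquad(\mathbf E\alpha^3)^{1/3}\le\frac{q+2T}{N-3T}.$$

Proof: In each failing copy, select a colliding pair of $\mathcal Q$ at minimum distance. Mark the splitting edge that first separates it in the recursion. By Lemma 3(ii), the image of its path is a closed walk that crosses the marked edge once.

A given edge of $G_N$ lies in at most $T$ copies of $S$. For $j\in\{1,3\}$, there are therefore at least $(\alpha N-(j-1)T)_+^j$ sequences of $j$ failing copies in which each copy avoids the marked edges of its predecessors.

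Such a sequence is determined by its selected pairs and the peers at which they collide. There are $(qN)^j$ possibilities for these data. Each is realised with probability at most $(N-jT)^{-j}$, by Lemma 1. Hence
$$\mathbf E\Big(\alpha-\frac{(j-1)T}N\Big)_+^j\le\Big(\frac q{N-jT}\Big)^j,$$
which gives both claims. □

**Proposition 3** *Let $1\le T\le N$. Let $\Gamma$ be a connected pattern of rank $\rho$ with at most $T$ edges, and let $\mathcal D$ be a set of $m\le M$ pairs. Put $\delta=T/N$, $\mu=M/N$ and*
$$\theta=\delta\big(\rho+\log(2T)\big)+(1+\mu)\sqrt\delta.$$
*Then $p(\Gamma,\mathcal D)\ge N^{-\rho}e^{-m/N}(1-O(\theta))$.*

Proof: We may assume that $\theta$ is below a small absolute constant.

*Step 1: cutting.* Consider a tree of maximum degree four, with vertex weights at most $L$ and total weight $Z$. It can be cut at no more than $Z/L$ edges into parts of weight at most $5L$. To see this, root it and repeatedly detach a lowest proper subtree of weight exceeding $L$.

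Apply this twice to a spanning tree of $\Gamma$. First weight each vertex by the number of pairs of $\mathcal D$ containing it, and take $L=N\sqrt\delta\ge T$. Then use unit weights and $L=\max(1,T\sqrt\delta)$.

Let $D$ consist of both sets of cuts and the $\rho$ edges outside the spanning tree. Let $S_1,\dots,S_B$ be the remaining trees. Then
$$B\le3(1+\mu)/\sqrt\delta,\qquad B\delta=O(\theta),\qquad|D|T=O(\theta N).$$

Let $\mathcal A$ be the set of pairs containing an endpoint of an edge of $D$, and put
$$\mathcal P=\mathcal D\cup\mathcal A\cup\bigcup_i\mathcal W(S_i).$$
We have $|\mathcal A|\le2|D|T=O(\theta N)$, and $|\mathcal P|\le m+O(\theta N)$.

*Step 2: counting constraints.* Let $q_i$ count the pairs of $\mathcal P$ inside $S_i$, and let $c_i$ count those joining $S_i$ to an earlier tree. Thus $\sum_i(q_i+c_i)=|\mathcal P|$.

At most $5N\sqrt\delta$ pairs of $\mathcal D$ meet $S_i$. It follows that $c_i/N\le1/4$ and
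$$\sum_i(c_i/N)^2\le50B\delta+2(|\mathcal A|/N)^2=O(\theta).\tag{4}$$

Also $q_i=O(N\sqrt\delta)$. This is clear if $S_i$ has at most five vertices. Otherwise it has at most $5T\sqrt\delta$ vertices, and
$$q_i\le5N\sqrt\delta+5T\sqrt\delta\,\big(2|D|+O(\log(2T))\big)=O(N\sqrt\delta).$$

Let $\alpha_i$ be the fraction of copies of $S_i$ in which an internal pair of $\mathcal P$ collides. Lemma 5 gives
$$\mathbf E\alpha_i\le\frac{q_i}{N-T},\qquad\mathbf E\alpha_i^2=O(\delta),\qquad\mathbf E\alpha_i^3=O(\delta^{3/2}).\tag{5}$$

*Step 3: placing the trees.* Given $G_N$, choose uniform copies of the $S_i$ one after another. Each pair joining $S_i$ to an earlier tree rules out one copy of $S_i$. With $x_i=\alpha_i+c_i/N$, the conditional probability of separating $\mathcal P$ is therefore at least $\prod_i(1-x_i)_+$.

Let $E$ be the event that every $\alpha_i\le1/4$. By (5) and Markov's inequality,
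$$\mathbf P(E^c)=O(B\delta^{3/2})=O(\theta\sqrt\delta).$$
On $E$ every $x_i\le1/2$, so the product is at least $e^{-Y}$, where $Y=\sum_i(x_i+x_i^2)$. By (4) and (5),
$$\mathbf EY\le\frac{|\mathcal P|}{N-T}+O(\theta)\le\frac mN+O(\theta).$$

Since $Y\ge0$, Jensen's inequality conditional on $E$ gives
$$\mathbf E\big[\mathbf 1_Ee^{-Y}\big]\ge\mathbf P(E)\exp\Big(-\frac{\mathbf EY}{\mathbf P(E)}\Big)\ge e^{-m/N}(1-O(\theta)).$$
The last step uses $(m/N)\sqrt\delta\le\theta\le1$. Lemma 2 and the inequality $p(\Gamma,\mathcal D)\ge p(\Gamma,\mathcal P)$ finish the proof. □

Proof of Theorem 2: Fix the protocol's random choices. Consider a simulated transcript $\omega$ in which $r$ ones and $z$ zeros are read. The answers determine these bits, so its probability is
$$Q(\omega)=N^{-r}(1-1/N)^z\le N^{-r}e^{-z/N}.$$

Its final pattern $\Gamma$ has at most $T$ edges, and $|\mathcal D|\le z$. Rule 2 ensures that the pairs in $\mathcal D$ still consist of distinct vertices. The rank is at most $r$, because an identification raises it by one and folding never raises it.

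Suppose that $\Gamma$ has a copy that sends the initial vertex to $o$ and separates $\mathcal D$. We claim that the real transcript is then $\omega$. The copy induces copies of all the earlier patterns, and these give the true positions of the handles. The answers under rules 1 and 3 are thus correct. If an answer under rule 2 were wrong, the induced copy would factor through $\Gamma'$, and a pair of $\mathcal D$ would collide. This proves the claim.

By Proposition 3, the real probability $P(\omega)$ is at least $Q(\omega)(1-O(\theta_\omega))$, where $\theta_\omega$ is $\theta$ with $r$ in place of $\rho$. The variation distance is therefore
$$\sum_\omega\big(Q(\omega)-P(\omega)\big)_+=O(\mathbf E_Q\theta_\omega).$$
Since $\mathbf E_Qr\le\mu$ and $\delta\le\sqrt\delta$, this is the stated bound. □

### 4.3 Accuracy/Complexity trade-off

**Corollary 2** *In Corollary 1, suppose also that $K\ge\ell^3+\ell\log n$. Then on one of the overlays the expected number of messages is at least $c'n\ell/K$, for an absolute constant $c'>0$.*

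Proof: Repeat the proof of Corollary 1 with $\tau=\gamma n\ell/K$. We must again show that the $J$ output laws are close to one law. If $\tau<1$, no message is sent and they coincide.

Otherwise $\ell^2\le\gamma n$, so $\epsilon n\ge1$ and $N_J\le(1+O(\epsilon))n$. Moreover,
$$M\le\gamma n\ell,\qquad T/n\le\gamma\min(\ell^{-2},1/\log n).$$
The error in Theorem 2 is thus $O(\sqrt\gamma)$ for each $N_j$.

The relative entropy of $M$ bits of mean $1/N_j$, with respect to $M$ bits of mean $1/n$, is at most
$$M\,\frac{(1/n-1/N_j)^2}{n^{-1}(1-n^{-1})}=O(M\epsilon^2/n)=O(\gamma).$$
By Pinsker's inequality, all the output laws are within $O(\sqrt\gamma)$ of one law. Take $\gamma$ small. □

Proposition 1 matches this bound when $K\le\sqrt{N\ell}$. For fixed $\ell$, counting comparisons gives the exact constant.

**Corollary 3** *Fix $\ell,v>0$, and consider one protocol for each $n$. Suppose that on $G_N$, uniformly for $n\le N\le2n$ as $n\to\infty$:*

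- *the expected number of messages is $o(n/\log n)$;*
- *the expected number of comparisons is at most $(\ell+o(1))N$;*
- *the estimate satisfies $\mathbf E\widehat N=(1+o(1))N$ and $\operatorname{Var}\widehat N\le(v+o(1))N^2$.*

*Then $v\ge1/\ell$.*

Here expectations are over both the overlay and the protocol. The proof is in the Appendix.

With uniform samples, Sample&Collide stops after $C_\ell$ samples. By [16, Proposition 3], $\mathbf EC_\ell^2/2\sim\ell N$, and the estimate $C_\ell^2/(2\ell)$ is asymptotically unbiased with relative variance $1/\ell$. Comparing all pairs of samples therefore attains the constant in Corollary 3. This extends the optimality statement of [16, Lemma 2] to protocols that choose their own routes.

*Remark 1* Corollary 3 needs some restriction on messages. On $G_N$, follow port $a$ until the first return to $o$. The return time $R$ is uniform on $\{1,\dots,N\}$, so $2R-1$ is unbiased with variance $(N^2-1)/3$. This uses about $N/2$ messages and comparisons on average, and gives $v\ell=1/6$.

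## 5 Conclusion

When peers can be recognised only by equality tests, messages and tracked peers trade off inversely on bounded-degree expanders. At constant accuracy this holds for all $2\le K\le\sqrt N$, and Random Tour is optimal up to a constant factor among protocols with two handles. For $\ell\ge16$ and $\ell^3+\ell\log N\le K\le\sqrt{N\ell}$, the optimal cost is $\Theta(N\ell/K)$.

We have not determined the dependence on $\ell$ for smaller $K$. In particular, we do not know whether two handles require $\Omega(N\ell)$ messages in the worst case. Remark 1 shows that routes of linear length can carry information that independent samples do not.

## References

1. N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms* 5, 1994.
2. K. Avrachenkov, B. Ribeiro, and J. K. Sreedharan. Inference in OSNs via lightweight partial crawls. In *Proc. ACM SIGMETRICS*, 2016.
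3. H. Bannai, T. I, S. Inenaga, Y. Nakashima, M. Takeda, and K. Tsuruta. The "runs" theorem. *SIAM J. Computing* 46, 2017.
4. M. Bawa, H. Garcia-Molina, A. Gionis, and R. Motwani. Estimating aggregates on a peer-to-peer network. Technical report, Stanford University, 2003.
5. P. Beame, A. Borodin, P. Raghavan, W. L. Ruzzo, and M. Tompa. A time-space tradeoff for undirected graph traversal by walking automata. *SIAM J. Computing* 28, 1999.
6. A. Ben-Hamou, R. I. Oliveira, and Y. Peres. Estimating graph parameters with random walks. arXiv:1709.00869.
7. A. Broder and E. Shamir. On the second eigenvalue of random regular graphs. In *Proc. IEEE FOCS*, 1987.
8. S. A. Cook and C. W. Rackoff. Space lower bounds for maze threadability on restricted machines. *SIAM J. Computing* 9, 1980.
9. I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao. Communication and memory efficient testing of discrete distributions. In *Proc. COLT*, 2019.
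10. I. Dinur. On the streaming indistinguishability of a random permutation and a random function. In *Proc. EUROCRYPT*, 2020.
11. I. Dumitriu, T. Johnson, S. Pal, and E. Paquette. Functional limit theorems for random regular graphs. *Probability Theory and Related Fields* 156, 2013.
12. S. Eberhard. The trivial lower bound for the girth of $S_n$. arXiv:1706.09972.
13. J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS* 195, 2008.
14. A. Gamburd, S. Hoory, M. Shahshahani, A. Shalev, and B. Virág. On the girth of random Cayley graphs. *Random Structures & Algorithms* 35, 2009.
15. V. Kanade, F. Mallmann-Trenn, and V. Verdugo. How large is your graph? arXiv:1702.03959.
16. L. Massoulié, E. Le Merrer, A.-M. Kermarrec, and A. J. Ganesh. Peer counting and sampling in overlay networks: random walk methods. Extended manuscript; conference version in *Proc. ACM PODC*, 2006.
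17. J. Patarin. The "coefficients H" technique. In *Proc. Selected Areas in Cryptography*, 2008.
18. V. Shoup. Lower bounds for discrete logarithms and related problems. In *Proc. EUROCRYPT*, 1997.
19. J. R. Stallings. Topology of finite graphs. *Inventiones Mathematicae* 71, 1983.

## 6 Appendix

### 6.1 Proof of Proposition 1

The search costs at most $\Delta K$ messages. Put $V=\sum_id_i$ and $\pi_i=d_i/V$. Let $R$ be the length of a tour and $X$ its counter. Kac's formula for returns to a set gives
$$\mathbf EX=N,\qquad\mathbf ER=1/\pi(U)\le\Delta N/(K-1).$$

Let $H\ge0$ be the hitting time of $U$, and put $h_i=\mathbf E_iH$. The Laplacian $L$ satisfies $(Lh)_i=d_i$ outside $U$, and $h$ vanishes on $U$. Therefore
$$V\,\mathbf E_\pi H=h^{\mathsf T}Lh\ge\frac\lambda\Delta V\operatorname{Var}_\pi h\ge\frac\lambda\Delta V\pi(U)(\mathbf E_\pi H)^2,$$
and so $\mathbf E_\pi H\le\Delta/(\lambda\pi(U))$.

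By reversibility, $\mathbf P_\pi(H=t)=\pi(U)\mathbf P(R>t)$. Hence $\mathbf ER^2=(2\mathbf E_\pi H+1)/\pi(U)$. Since $X\le d(U)R$, we obtain
$$\mathbf EX^2\le\Delta^2(2\Delta/\lambda+1)N^2.$$
Averaging $\lceil\ell\Delta^2(2\Delta/\lambda+1)\rceil$ tours proves the claim. □

### 6.2 Proof of Lemma 4

An element of a free group has at most one $k$-th root for each $k\ne0$. The equations $c^k=xy^{-1}$ with $|k|\le3$ thus contribute at most $6m$ roots.

For the remaining roots, translate $S$ so that $1\in S$. This conjugates all the roots by one element, and makes $S$ a prefix-closed set of reduced words. Write $c=gu^jg^{-1}$ without cancellation, where $j\ge1$ and $u$ is cyclically reduced and not a proper power. In particular, $g$ does not end with the last letter of $u$.

Since $|k|\ge4$, the tree contains a segment of the axis of $c$ of length at least $4j|u|$. One end of this segment is at distance at least $2j|u|$ from $g$. After possibly inverting $c$, we therefore have $gu^{2j}\in S$. It remains to bound the number of such triples $(g,u,j)$ by $2t$.

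We use Lyndon words as in [3]. A word is *Lyndon* if it is lexicographically smaller than each of its proper nonempty suffixes. The least rotation of a word that is not a proper power is Lyndon.

For $v\in S$, let $R(v)$ be $v$ written backwards, followed by a new symbol $\#$. Let $w$ be $u$ written backwards. Then $R(gu^{2j})$ begins with $w^{2j}\xi$, where the symbol $\xi$ differs from the first letter of $w$.

Fix an order on the five symbols. Either in this order or in its reverse, $\xi$ is smaller than the first letter of $w$. Use that order, and write $w=\alpha\beta$ with $\beta$ nonempty and $\beta\alpha$ Lyndon. As $j+1\le2j$, there is $v\in S\setminus\{1\}$ with
$$R(v)=\beta w^jR(g).$$

The longest Lyndon prefix of $R(v)$ is $\beta\alpha$. To see this, take any longer prefix and delete its first $|u|$ letters. If the prefix ends before $\xi$, the resulting suffix is also a proper prefix of it. If the prefix includes $\xi$, the suffix is smaller at their first mismatch. In either case the prefix is not Lyndon.

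Thus $v$ and the order determine $|u|$. They then determine $\beta w^j$, which is the longest prefix with period $|u|$, and hence $g$, $u$ and $j$. There are at most $2t$ choices of $v$ and the order. □

### 6.3 Proof of Corollary 3

Fix $\epsilon\in(0,1)$ and a large $\Lambda$. In this proof constants may depend on $\ell$ and $v$. Choose $T=o(n/\log n)$ that exceeds the expected numbers of messages by a factor tending to infinity. Abort the protocol if it attempts more than $T$ messages or $\Lambda n$ comparisons.

Put $X=\widehat N/n$ if the protocol finishes with $|\widehat N|\le\Lambda n$, and $X=1$ otherwise. The latter case has probability $O(1/\Lambda)+o(1)$. Using Cauchy–Schwarz for the mean, we get
$$\mathbf EX=\frac Nn+O(\Lambda^{-1/2})+o(1),\qquad\mathbf E(X-1)^2\le v\frac{N^2}{n^2}+\Big(\frac Nn-1\Big)^2+o(1).\tag{6}$$

Both $X$ and the number of comparisons divided by $n$ are bounded. By Theorem 2, (6) also holds in the simulation, and the number $\nu$ of bits read there has mean at most $(\ell+o(1))N$.

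Let $Q_p$ be the simulated law with bits of mean $p$, and let $\mathbf E_p$ be its expectation. Put $p_1=1/n$, $p_2=1/\lfloor(1+\epsilon)n\rfloor$, and
$$A=\sqrt{p_1p_2}+\sqrt{(1-p_1)(1-p_2)},\qquad p_0=\sqrt{p_1p_2}/A.$$
Multiplying over the bits read shows that $\sqrt{dQ_{p_1}dQ_{p_2}}=A^\nu\,dQ_{p_0}$.

The number $p_0$ lies between $p_2$ and $p_1$. It is thus within $n^{-2}$ of $1/N_0$ for some integer $N_0\in[n,(1+\epsilon)n]$. At most $\Lambda n$ bits are read, so a coupling of the bits gives $\mathbf E_{p_0}\nu\le(\ell(1+\epsilon)+o(1))n$.

Also $2(1-A)\le(\epsilon^2/4+o(1))/n$. Consequently
$$H^2:=\int\big(\sqrt{dQ_{p_1}}-\sqrt{dQ_{p_2}}\big)^2=2\mathbf E_{p_0}(1-A^\nu)\le2(1-A)\mathbf E_{p_0}\nu\le\frac{\ell(1+\epsilon)\epsilon^2}4+o(1).$$

By Cauchy–Schwarz,
$$(\mathbf E_{p_2}X-\mathbf E_{p_1}X)^2\le2H^2\big(\mathbf E_{p_1}(X-1)^2+\mathbf E_{p_2}(X-1)^2\big).$$
Insert (6), and let first $n$ and then $\Lambda$ tend to infinity. After division by $\epsilon^2$, this gives
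$$1\le\frac{\ell(1+\epsilon)}2\big(v+v(1+\epsilon)^2+\epsilon^2\big).$$
Letting $\epsilon\to0$ yields $v\ell\ge1$. □
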